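\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{a4wide}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}[lem]{Theorem}
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]

\begin{document}

\title{A Cellwise Proof of Lyapunov Decay for a Discretized\\ PDE-ODE Production System under Dissipative Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Baumg\"artner, G\"ottlich and Knapp on the upwind-Euler discretization of a serial production system with queues. Under the CFL condition and a dissipativity inequality for the feedback, we obtain the decay of a discrete Lyapunov function from one inequality per cell and a telescoping sum. The theorem asserts the existence of suitable exponents in the Lyapunov function. We prove this assertion for $N\geq2$ cells per processor; for $N=1$ it fails. If the exponents are required to be those of the hypothesis, as in the original proof, the assertion is false on every grid. The same argument gives two corrections for this case: move one weight in the hypothesis by one cell and keep the rate, or keep the hypothesis and accept a factor $1-1/N$ in the rate and a prefactor $1+O(1/N)$.
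\end{abstract}

\section{Introduction}

The flow of goods through a production line can be modeled by a conservation law (PDE) on each processor \cite{ADR}, with an ordinary differential equation (ODE) for the queue between two processors \cite{DGHP,GHK}. For hyperbolic equations without queues, exponentially weighted $L^2$-norms are the standard Lyapunov functions for boundary feedback, see \cite{BC,CAB}. Discrete counterparts with explicit decay rates were developed in \cite{BH,GS} and later in \cite{GH,HHMT,WB}. Baumg\"artner, G\"ottlich and Knapp \cite{BGK} extended this approach to queues. Their main result, Theorem 4.1, states that a discrete Lyapunov function decays exponentially on a finite time horizon if the CFL condition holds and the feedback satisfies a dissipativity inequality.

The purpose of this article is a short proof of that result. The proofs in \cite{BGK,HHMT,WB} form the difference quotient of the Lyapunov function, split it into several sums and rearrange these by an index shift. We instead bound the new weighted energy of a single cell by a fixed fraction of the old one plus a difference of two fluxes. The fluxes cancel upon summation, and what is left at the boundaries and queues is exactly the expression in the hypothesis. The ingredients are known. The Lyapunov function and the convexity estimate are taken from \cite{BGK}, which follows \cite{BH,GS}. The cellwise formulation is modeled on the discrete entropy inequalities for monotone schemes \cite{CM}. General discrete weights, including one beyond the last cell, appear for systems without queues in \cite[Theorem 2]{WB}, the closest later result known to us.

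The statement in \cite{BGK} requires some care. Its hypothesis contains exponents $\eta_e,\tilde\eta_e$, and its conclusion begins by asserting that such exponents exist. We treat both possible readings.
\begin{itemize}
\item If new exponents may be chosen in the conclusion, the theorem is true for $N\geq2$ cells per processor and false for $N=1$. We prove it with the hypothesis, the coefficients and the formula for the rate unchanged (Theorem \ref{theo}(ii)).
\item If the exponents are kept, as in the proof in \cite{BGK}, the claimed decay of the Lyapunov function is false (Example \ref{ex:loop}). It becomes true when the outflow weight in the hypothesis is moved by one cell (Theorem \ref{theo}(i)). Under the original hypothesis it holds with the rate multiplied by $1-1/N$ and a prefactor close to one (Corollary \ref{cor}).
\end{itemize}
The norm estimate of \cite{BGK}, whose constant depends on the time horizon, holds in both readings. All references to \cite{BGK} concern the arXiv version of March 2019.

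Section \ref{sec:model} fixes the model and the scheme. Section \ref{sec:stab} contains the proof, followed by the decay rates and by explicit examples that show which restrictions are necessary.

\section{Production Model and Numerical Scheme}
\label{sec:model}

Processors $e\in\{1,\dots,m\}$ of length $l$ are arranged in series. Processor $e$ has velocity $v_e>0$, capacity $\mu_e>0$ and a queue of load $q_e$ at its entrance. The fluxes $f_e$ and the loads obey
\[
\partial_tf_e+v_e\partial_xf_e=0,\qquad \partial_tq_e=g_{in,e}-g_{out,e},\qquad f_e(t,0)=g_{out,e}(t).
\]
Let $h=l/N$, $x_j=(j+\frac12)h$ and $t_k=k\tau$ for $k\in\{0,\dots,K-1\}$, where $t_{K-1}=T$. Throughout, we assume the CFL condition
\begin{equation}
\lambda_e:=v_e\frac{\tau}{h}\leq1,\qquad e\in\{1,\dots,m\}.
\label{eq:cfl}
\end{equation}
With $d_e^k:=g_{in,e}^k-g_{out,e}^k$, the scheme of \cite{BGK} is
\begin{subequations}
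\label{eq:scheme}
\begin{align}
f_{e,j}^{k+1}&=(1-\lambda_e)f_{e,j}^k+\lambda_ef_{e,j-1}^k,\qquad j\in\{0,\dots,N-1\},\label{eq:upwind}\\
q_e^{k+1}&=q_e^k+\tau d_e^k,\label{eq:euler}
\end{align}
\end{subequations}
with ghost values $f_{e,-1}^k=g_{out,e}^k$. The control $u^k\leq\mu_1$ enters the first processor directly, so $g_{in,1}^k=g_{out,1}^k=u^k$, and as in \cite{BGK} the first queue is empty: $q_1^k=0$ for all $k$. For $e\geq2$,
\begin{equation}
g_{in,e}^k=f_{e-1,N-1}^k,\qquad
g_{out,e}^k=\begin{cases}\min\{g_{in,e}^k,\mu_e\},&q_e^k=0,\\ \mu_e,&q_e^k>0.\end{cases}
\label{eq:coupling}
\end{equation}
We need \eqref{eq:coupling} only in the examples. The estimates therefore hold however this rule is extended to negative loads, which an Euler step may produce.

\section{Feedback Stabilization of the Discrete System}
\label{sec:stab}

\subsection{Lyapunov Function and Feedback Condition}

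Given positive numbers $p_e,c_e,\eta_e,\tilde\eta_e$, put $w_{e,j}=p_e\exp(-\eta_ex_j)$ and $\gamma_e^k=c_e\exp(-\tilde\eta_ev_et_k)$. The Lyapunov function and the squared norm of \cite{BGK} are
\begin{gather*}
V^k=\sum_{e=1}^m\sum_{j=0}^{N-1}hw_{e,j}(f_{e,j}^k)^2+Q^k,\qquad Q^k=\sum_{e=1}^m\gamma_e^k(q_e^k)^2,\\
\lVert(f^k,q^k)\rVert_h^2=\sum_{e=1}^m\sum_{j=0}^{N-1}h(f_{e,j}^k)^2+\sum_{e=1}^m(q_e^k)^2.
\end{gather*}
The decay rate \cite[(4.5)]{BGK} is the number $\nu=\nu(\eta,\tilde\eta)>0$ given by
\begin{equation}
\tau\nu=\min\Big\{\min_e\lambda_e\big(1-\exp(-\eta_eh)\big),\ (1-\beta)\max_e\lambda_e\Big\},\qquad\beta:=\max_e\exp(-\tilde\eta_ev_e\tau).
\label{eq:nu}
\end{equation}
We call the feedback \emph{dissipative with outflow weights} $b_1,\dots,b_m$ if, for all $k\in\{0,\dots,K-2\}$,
\begin{equation}
\sum_{e=1}^mv_e\Big(w_{e,0}(f_{e,-1}^k)^2-b_e(f_{e,N-1}^k)^2\Big)+\sum_{e=1}^m\gamma_e^{k+1}\Big(2q_e^kd_e^k+\tau(d_e^k)^2\Big)\leq0.
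\label{eq:diss}
\end{equation}
The hypothesis \cite[(4.3)]{BGK} is \eqref{eq:diss} with $b_e=w_{e,N-1}$.

\subsection{Exponential Decay}

All decay estimates below come from the following lemma.

\begin{lem}
\label{lem}
Let $W_{e,0},\dots,W_{e,N}$ be positive weights with $W_{e,0}=w_{e,0}$ and $W_{e,j+1}\leq r_eW_{e,j}$ for $0\leq j<N$. Suppose that \eqref{eq:cfl} holds and that \eqref{eq:diss} holds with $b_e=W_{e,N}$. Then $F^k:=\sum_{e=1}^m\sum_{j=0}^{N-1}hW_{e,j}(f_{e,j}^k)^2$ satisfies
\[
F^{k+1}+Q^{k+1}\leq\alpha F^k+\beta Q^k,\qquad\text{where }\alpha:=1-\min_e\lambda_e(1-r_e).
\]
\end{lem}

\begin{proof}
Fix $e$ and omit it from the notation. Let $y_j^k=hW_j(f_j^k)^2$ be the energy of cell $j$ and $\varphi_j^k=\tau vW_{j+1}(f_j^k)^2$ the flux into the next cell. Then $\varphi_j^k\leq\lambda ry_j^k$ for $0\leq j<N$. As \eqref{eq:upwind} is a convex combination and the square is convex,
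\begin{equation}
y_j^{k+1}\ \leq\ (1-\lambda)y_j^k+\varphi_{j-1}^k\ \leq\ \alpha y_j^k+\varphi_{j-1}^k-\varphi_j^k.
\label{eq:cell}
\end{equation}
For the queue, \eqref{eq:euler} and $\gamma^{k+1}\leq\beta\gamma^k$ give
\[
\gamma^{k+1}(q^{k+1})^2\leq\beta\gamma^k(q^k)^2+\tau\gamma^{k+1}\big(2q^kd^k+\tau(d^k)^2\big).
\]
Add these inequalities over all cells and queues. The fluxes telescope to $\varphi_{-1}^k-\varphi_{N-1}^k$ on each processor, so the right-hand sides sum to $\alpha F^k+\beta Q^k$ plus $\tau$ times the left-hand side of \eqref{eq:diss}.
\end{proof}

\begin{theo}
\label{theo}
Let $T>0$, and consider a solution of \eqref{eq:scheme} with $q_1^k=0$ under the CFL condition \eqref{eq:cfl}.
\begin{enumerate}[label=(\roman*)]
\item If \eqref{eq:diss} holds with $b_e=w_{e,N}$, then
\begin{equation}
V^k\leq\exp(-\nu t_k)V^0,\qquad k\in\{0,\dots,K-1\}.
\label{eq:decay}
\end{equation}
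\item If \eqref{eq:diss} holds with $b_e=w_{e,N-1}$ and $N\geq2$, then there exist exponents $\eta_e',\tilde\eta_e'>0$, independent of $T$ and of the solution, such that \eqref{eq:decay} holds for the Lyapunov function $V'$ and the rate $\nu'=\nu(\eta',\tilde\eta')$ formed with these exponents and the same $p_e,c_e$.
\end{enumerate}
In both cases there is a constant $C>0$, depending on $T$ but not on the solution, such that
\begin{equation}
\lVert(f^k,q^k)\rVert_h^2\leq C\exp(-\nu t_k)\lVert(f^0,q^0)\rVert_h^2,\qquad k\in\{0,\dots,K-1\},
\label{eq:norm}
\end{equation}
with $\nu'$ in place of $\nu$ in case (ii).
\end{theo}

\begin{proof}
(i) Apply Lemma \ref{lem} with $W=w$ and $r_e=\exp(-\eta_eh)$. By \eqref{eq:nu} and \eqref{eq:cfl}, both $\alpha$ and $\beta$ are at most $1-\tau\nu\leq\exp(-\tau\nu)$. Hence $V^{k+1}\leq\exp(-\tau\nu)V^k$.

(ii) Choose $0<\delta<\min_e\eta_e$ so small that $a:=\exp(\delta h/2)$ satisfies $a\beta<1$, and put $\eta_e'=\eta_e-\delta$. Apply Lemma \ref{lem} with
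\[
W_{e,j}=w_{e,j}\exp(\delta jh)\quad(j<N),\qquad W_{e,N}=w_{e,N-1}.
\]
Here $r_e=\max\{\exp(-\eta_e'h),\exp(-\delta(N-1)h)\}<1$, so $\rho:=\max\{\alpha,a\beta\}<1$. Since $p_e\exp(-\eta_e'x_j)=aW_{e,j}$ for $j<N$, the Lyapunov function with exponents $\eta',\tilde\eta$ is $V'=aF+Q$, and
\[
V'^{\,k+1}\leq a(F^{k+1}+Q^{k+1})\leq a\alpha F^k+a\beta Q^k\leq\rho V'^{\,k}.
\]
It remains to match the formula for the rate. As $q_1^k=0$, the exponent $\tilde\eta_1$ has no effect on $V'$, whereas \eqref{eq:nu} decreases continuously to $0$ as $\tilde\eta_1\to0$. We keep $\tilde\eta_e'=\tilde\eta_e$ for $e\geq2$ and choose $0<\tilde\eta_1'\leq\tilde\eta_1$ such that
\begin{equation}
\nu'=\min\{\nu(\eta',\tilde\eta),\,(1-\rho)/\tau\}.
\label{eq:nuprime}
\end{equation}
Then $\rho\leq1-\tau\nu'\leq\exp(-\tau\nu')$.

Finally, on $[0,T]$ the finitely many weights of $V$, or of $V'$, lie in some interval $[C_1,C_2]$ with $C_1>0$. Thus \eqref{eq:decay} implies \eqref{eq:norm} with $C=C_2/C_1$.
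\end{proof}

\begin{rem}
\label{rem:gap}
The proof in \cite{BGK} sets $x_N=x_{N-1}$ in the boundary term but uses $x_N=x_{N-1}+h$ in the interior sum. This drops the nonnegative quantity $\tau\sum_ev_e(w_{e,N-1}-w_{e,N})(f_{e,N-1}^k)^2$ from the upper bound for $V^{k+1}$, which accounts for the difference between the hypotheses of (i) and (ii).
\end{rem}

\subsection{Decay Rates}

The proof of the theorem is complete. We add two quantitative statements under the hypothesis of \cite{BGK}. The first concerns the original $V$ and $\nu$, and the second shows that little is lost by changing the exponents.

\begin{cor}
\label{cor}
In the setting of Theorem \ref{theo}, let \eqref{eq:diss} hold with $b_e=w_{e,N-1}$. Put $\bar\eta=\max_e\eta_e$ and $\theta=1-1/N$.
\begin{enumerate}[label=(\alph*)]
\item For every $N\geq1$ we have $V^k\leq\exp(\bar\eta h-\theta\nu t_k)V^0$, and \eqref{eq:norm} holds with the original rate $\nu$ and a constant depending on $T$.
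\item If $h\to0$ with $l$, $\tau/h$, $v_e$, $\eta_e$ and $\tilde\eta_e$ fixed, the exponents in Theorem \ref{theo}(ii) can be chosen so that $\nu'=\nu+O(h)$.
\end{enumerate}
\end{cor}

\begin{proof}
(a) Apply Lemma \ref{lem} with $W_{e,j}=w_{e,j}\exp(\eta_ejh/N)$ for $0\leq j\leq N$, so that $W_{e,N}=w_{e,N-1}$ and $r_e=\exp(-\theta\eta_eh)$. Concavity gives $1-r_e\geq\theta(1-\exp(-\eta_eh))$, hence $\alpha,\beta\leq1-\theta\tau\nu$. The first claim follows from $V^k\leq F^k+Q^k\leq\exp(\bar\eta h)V^k$. It implies \eqref{eq:norm} with $C=\exp(\bar\eta h+\nu T/N)\,C_2/C_1$.

(b) Take $\delta=\bar\eta/N=O(h)$, which is admissible for small $h$. Then $r_e=\exp(-\eta_e'h)$, and so $(1-\alpha)/\tau\geq\nu(\eta',\tilde\eta)$. Moreover, $\nu-\delta\max_ev_e\leq\nu(\eta',\tilde\eta)\leq\nu$ and $(1-a\beta)/\tau\geq\nu-(a-1)/\tau$, where $(a-1)/\tau=O(h)$. Insert these bounds into \eqref{eq:nuprime}.
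\end{proof}

\subsection{Examples}

The first example shows that Theorem \ref{theo}(i) cannot hold under the hypothesis of (ii).

\begin{exa}
\label{ex:loop}
Let $m,N\geq1$, $v_e=v$, $\mu_e=\mu$, $\eta_e=\tilde\eta_e=\eta$ and $v\tau=h$. With $\sigma=\exp(-\eta(N-1)h)$, choose
\[
p_e=\sigma^{e-1},\qquad u^k=\sigma^{m/2}f_{m,N-1}^k.
\]
Start from empty queues and fluxes in $[0,\mu]$ that are not all zero. The scheme shifts the fluxes by one cell per step, they remain in $[0,\mu]$, and the queues stay empty. Since $w_{e+1,0}=w_{e,N-1}$ and $w_{1,0}\sigma^m=w_{m,N-1}$, condition \eqref{eq:diss} with $b_e=w_{e,N-1}$ holds with equality.

In one step, each term $hw_{e,j}(f_{e,j}^k)^2$ of $V^k$ moves one cell along the closed loop. It is unchanged when it leaves the last cell of a processor, and is multiplied by $\exp(-\eta h)$ otherwise. The former happens exactly once in $N$ steps, so
\begin{equation}
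V^{iN}=\sigma^iV^0=\exp(-\theta\eta v\,t_{iN})V^0\qquad\text{whenever }t_{iN}\leq T.
\label{eq:exact}
\end{equation}
On the other hand, $\nu=v(1-\exp(-\eta h))/h>\eta v(1-\eta h/2)$. We draw four conclusions.
\begin{enumerate}
\item If the initial fluxes vanish outside the last cells, then $V^1=V^0$. Thus \eqref{eq:decay} fails for every $\eta$ and every $N$.
\item If $\eta l\leq2$, then $\nu>\theta\eta v$. Thus \eqref{eq:decay} fails at $k=N$ for all the initial data above, including constant ones, and no prefactor independent of $T$ restores it.
\item Since $\nu/(\eta v)\to1$ as $\eta\to0$, the factor $\theta$ in Corollary \ref{cor}(a) cannot be replaced by a larger number depending only on $N$.
\item For $N=1$, the state $f\equiv\mu$, $q\equiv0$ is stationary, so no choice of exponents yields decay. Hence $N\geq2$ is necessary in Theorem \ref{theo}(ii).
\end{enumerate}
\end{exa}

The constant in the norm estimate of \cite{BGK} depends on $T$ through the queue weights. This cannot be avoided.

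\begin{exa}
Let $m=2$, $f^0=0$, $u^k=0$ and $q_2^0=R>\mu_2T$. Then $d_2^k=-\mu_2$ and $q_2^k=R-\mu_2t_k$. For any $b_e\geq0$, the left-hand side of \eqref{eq:diss} is at most $v_2w_{2,0}\mu_2^2+\gamma_2^{k+1}\mu_2(\tau\mu_2-2q_2^k)$, which is negative on all of $[0,T]$ once $R$ is large. Letting $R\to\infty$ in \eqref{eq:norm} at $t_k=T$ shows that $C\geq\exp(\nu T)$.
\end{exa}

Finally, the feedback laws used for the computations in \cite[Section 4.1]{BGK} correspond to the hypothesis of Theorem \ref{theo}(i).

\begin{exa}
Let $m=2$, $v_e=c_e=1$, $\eta_e=\eta$, $\tilde\eta_e=\tilde\eta$, $p_1=\exp(\eta h/2)$ and $p_2=p_1\exp(-\eta l)$. Then \eqref{eq:diss} with $b_e=w_{e,N}$ reads
\begin{align*}
(u^k)^2\leq{}&\exp(-\eta l)\big((f_{1,N-1}^k)^2-(g_{out,2}^k)^2\big)+\exp(-2\eta l)(f_{2,N-1}^k)^2\\
&-\exp(-\tilde\eta t_{k+1})\big(2q_2^kd_2^k+\tau(d_2^k)^2\big).
\end{align*}
For $q_2^k>0$, the right-hand side is the quantity $Y^k$ in \cite[Section 4.1]{BGK}. For $q_2^k=0$ and $f_{1,N-1}^k\leq\mu_2$, the inequality is satisfied by their linear law $u^k=\kappa f_{2,N-1}^k$ with $0<\kappa\leq\exp(-\eta l)$. Their mixed feedback therefore achieves the full rate $\nu$ for these weights, provided that $u^k\leq\mu_1$ and the displayed inequality holds in every step.
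\end{exa}

\section{Conclusion}

Under the CFL condition and the dissipativity inequality \eqref{eq:diss}, the decay of the discrete Lyapunov function follows by summing the cell inequality \eqref{eq:cell} together with the queue updates. This proves the theorem of \cite{BGK}, with suitably chosen exponents, for $N\geq2$. For prescribed exponents the stated rate holds if the outflow weight is taken at $x_N$. With the weight at $x_{N-1}$, the rate has to be multiplied by $1-1/N$, and in general no larger factor is possible.

\begin{thebibliography}{99}

\bibitem{ADR}
D.~Armbruster, P.~Degond, and C.~Ringhofer, \emph{A model for the dynamics of large queuing networks and supply chains}, SIAM J. Appl. Math., 66 (2006), pp.~896--920.

\bibitem{BH}
M.~K. Banda and M.~Herty, \emph{Numerical discretization of stabilization problems with boundary controls for systems of hyperbolic conservation laws}, Math. Control Relat. Fields, 3 (2013), pp.~121--142.

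\bibitem{BC}
G.~Bastin and J.-M. Coron, \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}, Birkh\"auser, 2016.

\bibitem{BGK}
V.~Baumg\"artner, S.~G\"ottlich, and S.~Knapp, \emph{Feedback stabilization for a coupled PDE-ODE production system}, arXiv:1903.11507, March 2019.

\bibitem{CAB}
J.-M. Coron, B.~d'Andr\'ea-Novel, and G.~Bastin, \emph{A strict Lyapunov function for boundary control of hyperbolic systems of conservation laws}, IEEE Trans. Automat. Control, 52 (2007), pp.~2--11.

\bibitem{CM}
M.~G. Crandall and A.~Majda, \emph{Monotone difference approximations for scalar conservation laws}, Math. Comp., 34 (1980), pp.~1--21.

\bibitem{DGHP}
C.~D'Apice, S.~G\"ottlich, M.~Herty, and B.~Piccoli, \emph{Modeling, Simulation, and Optimization of Supply Chains: A Continuous Approach}, SIAM, 2010.

\bibitem{GH}
S.~Gerster and M.~Herty, \emph{Discretized feedback control for systems of linearized hyperbolic balance laws}, Math. Control Relat. Fields, 9 (2019), pp.~517--539.

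\bibitem{GHK}
S.~G\"ottlich, M.~Herty, and A.~Klar, \emph{Network models for supply chains}, Commun. Math. Sci., 3 (2005), pp.~545--559.

\bibitem{GS}
S.~G\"ottlich and P.~Schillen, \emph{Numerical discretization of boundary control problems for systems of balance laws: Feedback stabilization}, Eur. J. Control, 35 (2017), pp.~11--18.

\bibitem{HHMT}
M.~Herty, K.~Hinzmann, S.~M\"uller, and F.~Thein, \emph{Numerical boundary control of multi-dimensional hyperbolic equations}, arXiv:2410.21890, 2024.

\bibitem{WB}
G.~Y. Weldegiyorgis and M.~K. Banda, \emph{An analysis of the input-to-state-stabilisation of linear hyperbolic systems of balance laws with boundary disturbances}, arXiv:2006.02492, 2020.

\end{thebibliography}

\end{document}
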